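# Model-Free Compatible Performance Control for Spacecraft Attitude Tracking under Motion Constraints: Exact Torque Threshold and Near-Minimal Envelope Modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies spacecraft attitude tracking under a hard angular velocity limit $\Omega$, a hard torque limit $U$, and a performance envelope that may be widened. The inertia is an unknown Lipschitz function of time, and the disturbance is unknown, bounded and uniformly continuous. The state is measured exactly, and the target moves smoothly at a rate strictly inside the limit.

Firstly, we give an explicit torque threshold $U^*$. For $U>U^*$, a switching controller with no model and no uncertainty bounds respects both limits from every admissible initial state. It tracks at a prescribed exponential rate and restores the nominal envelope in finite time. For $U<U^*$, no controller can both respect the limits from all admissible initial data and track the target and its rate-scaled copies.

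Secondly, suppose that a torque margin $\delta>0$ is available at all times, the target is known in advance, and the accuracy parameter is small enough. For a deadline $T$, the widening then exceeds the least widening of any rate-limited motion that joins the target by $T$ by $O\big((1+\Omega T)\bar J\Omega^2/\delta\big)$, where $\bar J$ bounds the inertia. With a time-optimal plan, a similar bound compares the recovery time with the minimum time. An example shows that the orders of both losses are optimal for bounded $\Omega T$.

## I. INTRODUCTION

A slewing spacecraft has to keep its angular velocity within the range of its sensors and its torque within the range of its actuators. The mission also prescribes how fast the pointing error should decay. These requirements can contradict each other, and the contradiction is hard to foresee when the inertia is unknown and changes with time. This paper asks how much torque is needed to meet the hard constraints, and how much performance has to be given up.

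For the motion constraints, cascaded saturation logic [2] and time-efficient rate profiles [3] treat slew rate and torque limits with the help of an inertia model. The laws in [4], [5] tolerate unknown inertia and saturation, but do not enforce a given rate limit.

For the performance requirement, prescribed performance control [6] and funnel control [7] keep the error in an assigned envelope. Under saturation, the envelope can be widened online [8], [9]. Gkesoulis et al. [10] give sufficient feasibility conditions for such a scheme and bound the widening by the saturation mismatch. Das and Jagtap [11] enforce velocity, torque and envelope bounds without a model, under sufficient conditions that exclude the contradiction. Mehdifar et al. [12] reconcile hard and soft constraints on the same variables, and leave velocity and input limits outside their scope. Dong, Guo and Berger [13] compute the exact input needed by a scalar plant. In their examples, the level sufficient for their feedback is about seven times larger.

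As for model uncertainty, Nagumo's condition characterizes invariance for a known plant [14]. For unknown plants, local dynamics can be learned from short test inputs [15], and on-the-fly learning has been combined with barrier functions to obtain safety [16], [17].

The closest work is the Compatible Performance Control (CPC) scheme of Lei, Meng, Zhu, Wang and Wang [1]. Given a nominal inertia, their Theorem 1 asserts ultimate boundedness, together with the rate limit, the torque limit and a modified envelope. It places no condition on the torque limit, although Theorem 2 below shows that one is indispensable. It does not bound the recovery time of the envelope, or compare the modification with the unavoidable one.

The contribution of this paper is the following strengthening of that theorem, under Assumptions 1–3 and exact state measurement.

1. **Exact threshold.** Above an explicit level $U^*$, a model-free controller meets all constraints from every admissible initial state, converges exponentially, and restores the nominal envelope in finite time. Below $U^*$, the objective of Section III-C is impossible even if the plant is known in advance. For a moving target, this objective includes its rate-scaled copies.
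2. **Near-minimal modification and recovery time.** Assume a torque margin at all times, a previewed target and a small accuracy parameter. Depending on the plan supplied, the modification for a given deadline, or the recovery time, is within an explicit additive term of the optimum for *unlimited* torque. These terms have optimal order for bounded deadlines.
3. **Separation from continuous designs.** On a two-plant example, every controller that is continuous up to the rate limit needs more torque than ours, by a factor that can be arbitrarily large.

We know of no earlier result of the first two kinds for this problem. The building blocks are borrowed. The test pulses follow Ornik, Israel and Topcu [15], and their use for safety is in the spirit of [16]. The inner loop is a saturated sliding law [4] started on its sliding surface [18]. Retuning when an error bound is reached is a classical device [19], and the choice between left and right attitude errors is discussed in [20]. Giving the rate limit priority over the envelope is the idea of [1].

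*Notations.* $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ denote vector norms and the induced matrix norms. $a^\times$ is the cross-product matrix, $e_1,e_2,e_3$ is the standard basis, and $\mathbf 1=e_1+e_2+e_3$. We write $[x]_+=\max\{x,0\}$ and $\operatorname{sat}(x)=\max\{-1,\min\{1,x\}\}$. A curve in $SO(3)$ has *rate* $\omega$ if $\dot R=R\omega^\times$.

## II. PRELIMINARIES

**Definition 1.** For $R_1,R_2\in SO(3)$, let $\theta(R_1,R_2)\in[0,\pi]$ be the rotation angle of $R_1^{\mathrm T}R_2$. This is the bi-invariant Riemannian distance for which a curve of rate $\omega$ has speed $\|\omega\|_2$.

**Lemma 1.** (a) If $R_1,R_2$ have rates $\omega_1,\omega_2$, then $\theta(R_1,R_2)$ changes over any interval by at most $\int\|\omega_1-\omega_2\|_2\,dt$.

(b) Unit quaternions $q,q'$ of $R_1,R_2$ satisfy $\big||q_i|-|q_i'|\big|\le\theta(R_1,R_2)/2$.

*Proof.* We have $\theta(R_1,R_2)=\theta(R_1R_2^{\mathrm T},I)$, and $R_1R_2^{\mathrm T}$ has rate $R_2(\omega_1-\omega_2)$. This gives (a). For (b), choose signs with $q^{\mathrm T}q'\ge0$. Then $\|q-q'\|_2=2\sin(\theta/4)\le\theta/2$. ∎

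**Definition 2.** For $\omega\ne0$, the subdifferential of $\|\cdot\|_\infty$ at $\omega$ is

$$\mathcal N(\omega)=\{p\in\mathbb R^3:\ \|p\|_1=1,\ p^{\mathrm T}\omega=\|\omega\|_\infty\}.\tag{1}$$

We use the standard convex optimality condition in the following form [21, Thms. 23.9 and 27.4]. Let $F$ be affine, and let $\hat\tau$ minimize $\|F(\tau)\|_\infty$ over a box, with $F(\hat\tau)\ne0$. Then, for some $p\in\mathcal N(F(\hat\tau))$, $\hat\tau$ also minimizes $p^{\mathrm T}F(\tau)$ over the box.

## III. PROBLEM FORMULATION

### A. System Modeling

The attitude $R$ and the body angular velocity $\omega$ obey

$$\dot R=R\omega^\times,\qquad J(t)\dot\omega=f(t,\omega)+b(t,R,\omega)+\tau,\qquad f(t,\omega)=d(t)-\omega^\times J(t)\omega.\tag{2}$$

The target $R_d$ has rate $\omega_d$. The tracking errors are the vector part $q_{ev}$ of a unit quaternion of $R_d^{\mathrm T}R$, and $\omega_e=\omega-R^{\mathrm T}R_d\,\omega_d$.

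For $b=0$, system (2) is equivalent to the error model of [1]. The optional term $b$ covers further effects, such as $-\dot J\omega$ or the gravity gradient.

**Assumption 1.** On $[0,\infty)$, $J(t)$ is symmetric and Lipschitz, with $J\succeq\underline JI\succ0$, $\|J\|_\infty\le\bar J$ and $\|\dot J\|_2\le L$ almost everywhere.

**Assumption 2.** The disturbance $d$ is bounded and uniformly continuous. For $\|\omega\|_\infty\le\Omega$, the term $b$ is uniformly continuous, is Lipschitz in $(R,\omega)$ uniformly in $t$, and satisfies $\|b\|_\infty\le\beta$.

**Assumption 3.** The derivative $\dot\omega_d$ is bounded and uniformly continuous, and $\|\omega_d\|_\infty\le(1-\eta)\Omega$ for a known $\eta\in(0,1]$.

**Remark 1.** The controller measures $(R,\omega)$ exactly, but knows none of the functions or constants in Assumptions 1 and 2. These assumptions concern only the open-loop plant. In [1], bounds are imposed on a lumped perturbation that contains the closed-loop acceleration.

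By symmetry, $\|J\|_1\le\bar J$ and $\|J\|_2\le\bar J$. Since $\|x^\times y\|_\infty\le2\|x\|_\infty\|y\|_\infty$, all $\omega,\omega'\in[-\Omega,\Omega]^3$ satisfy

$$\|\omega^\times J\omega\|_\infty\le2\bar J\Omega^2,\qquad\|f(t,\omega)-f(t,\omega')\|_\infty\le4\bar J\Omega\|\omega-\omega'\|_\infty.\tag{3}$$

### B. Constraint Description

*1) Motion constraints.* The hard constraints are

$$\|\omega(t)\|_\infty\le\Omega,\qquad\tau(t)\in\mathcal U=[-U,U]^3.\tag{4}$$

The relative distance to the rate limit is $g(\omega)=1-\|\omega\|_\infty/\Omega$. Initial data $(t_0,R(t_0),\omega(t_0))$ are *admissible* if $t_0\ge0$ and $g(\omega(t_0))>0$.

*2) Performance envelope.* Continuous nominal envelopes $\rho_{ni}$ with positive infimum are given. We require

$$|q_{evi}(t)|<\rho_{ni}(t)+\Delta\rho_i(t),\qquad i=1,2,3,\tag{5}$$

where the modification $\Delta\rho_i\ge0$ should be small and should vanish soon.

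### C. Control Objective

The objective is to satisfy (4) and achieve $(q_{ev},\omega_e)\to0$ from all admissible initial data. This is required for every target whose rate is $s\omega_d$ for a constant $s\in[0,1]$. Thus the spacecraft should also be able to follow a rate-scaled copy of the target, or to stand still. When $\omega_d=0$, this is ordinary reorientation.

## IV. STAGED COMPATIBLE PERFORMANCE SCHEME DESIGN

### A. Motivation and Benchmarks

Torque is needed for two purposes. Preventing $\omega$ from crossing its limit requires

$$U_\omega=\sup_{t\ge0}\ \max_{\|\omega\|_\infty=\Omega}\ \max_{p\in\mathcal N(\omega)}\ \frac{p^{\mathrm T}J(t)^{-1}f(t,\omega)}{\|J(t)^{-1}p\|_1},\tag{6}$$

which is Nagumo's condition for (2). Following the targets at time $t$ requires $u_r(t)$ below. Combining the two gives the threshold:

$$u_r(t)=\max_{0\le s\le1}\|sJ\dot\omega_d-f(t,s\omega_d)\|_\infty,\qquad U^*=\max\Big\{U_\omega,\ \limsup_{t\to\infty}u_r(t)\Big\}.\tag{7}$$

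Taking $s=0$ shows that $u_r(t)\ge\|d(t)\|_\infty$.

Even with unlimited torque, the rate limit may force a modification of the envelope. The next definition measures this.

**Definition 3.** A *plan of length $T$* is a curve $R_p$ with measurable rate $\|\omega_p\|_\infty\le\Omega$, such that $R_p(t_0)=R(t_0)$ and $R_p=R_d$ on $[t_0+T,\infty)$. Its tracking error is denoted by $q^p_{ev}$. Let $T^*$ be the least length of a plan. For $T\ge T^*$, let

$$\Delta^*(T)=\min_{\text{plans of length }T}\ \sup_{t\ge t_0,\ i}\ \big[|q^p_{evi}(t)|-\rho_{ni}(t)\big]_+.$$

A fixed-axis rotation to $R_d(t_0+\pi/\Omega)$ shows that $T^*\le\pi/\Omega$. Both minima are attained, by the Arzelà–Ascoli theorem and weak-* compactness of the rates. No controller that respects the rate limit can join the target in less time than $T^*$. None can join it within time $T$ with a modification below $\Delta^*(T)$.

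Plans do not involve $J$, $d$ or $b$. Optimal plans need a preview of the target, but there is also an explicit plan that does not. Write $R(t_0)R_d(t_0)^{\mathrm T}=\exp(\vartheta_0n^\times)$ with $\vartheta_0\in[0,\pi]$ and $\|n\|_2=1$, and take

$$R_p(t)=\exp\big([\vartheta_0-\eta\Omega(t-t_0)]_+\,n^\times\big)R_d(t).$$

### B. Stages

Fix a plan of length $T$, a rate $\lambda\ge0$, and an accuracy $\varepsilon\in(0,1/16]$ with $2\varepsilon\le\inf_{t,i}\rho_{ni}(t)$. The controller runs in stages $k=0,1,\dots$. Stage $k$ starts at time $t_k$ and uses

$$\nu_k=2^k\varepsilon,\qquad h_k=\nu_k/\Omega,\qquad\mu_k=2^{-k}\varepsilon.\tag{8}$$

The stage is *fast* if $\nu_k\le1$ and *slow* otherwise. A slow stage begins by braking until $t_k'=t_k+h_k$. A fast stage has $t_k'=t_k$. From $t_k'$ on, the spacecraft follows a guide until a contradiction is detected.

### C. Bounded Guide Generator

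The guide $R_g$, with rate $\omega_g$, starts from the measured state at $t_k'$. With $h=h_k$, it passes through four phases.

**G1 (follow the plan).** This phase occurs only if the stage is fast and $t_k'<t_0+T$. Until time $t_0+T$,

$$h\dot\omega_g=(1-\mu_k)\omega_p-\omega_g.\tag{9}$$

**G2 (match the rate).** From the current time $t_a$ until $t_b=t_a+h$,

$$\omega_g(t)=(1-s)\,\omega_g(t_a)+s\,\omega_d(t),\qquad s=(t-t_a)/h.\tag{10}$$

**G3 (align).** Write $R_gR_d^{\mathrm T}=\exp(\vartheta_0n^\times)$ at time $t_b$, with $\vartheta_0\in[0,\pi]$ and $\|n\|_2=1$, breaking ties by a fixed rule. Put $v_k=\min\{\eta\Omega/2,\,1/h\}$. Until time $t_b+\vartheta_0/v_k+h$,

$$\begin{aligned}\vartheta(t)&=\frac1h\int_{t-h}^t\big[\vartheta_0-v_k[u-t_b]_+\big]_+\,du,\\ R_g&=\exp(\vartheta n^\times)R_d,\qquad\omega_g=\omega_d+\dot\vartheta\,R_d^{\mathrm T}n.\end{aligned}\tag{11}$$

Here $\vartheta$ decreases from $\vartheta_0$ to $0$, with $|\dot\vartheta|\le v_k$ and $|\ddot\vartheta|\le v_k/h$. Its derivative vanishes at both ends.

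**G4 (hold).** Afterwards, $R_g=R_d$.

### D. Performance Envelope Modification

We set

$$\Delta\rho_i(t)=\big[|q_{evi}(t)|+\varepsilon-\rho_{ni}(t)\big]_+.\tag{12}$$

Then (5) holds by construction. The performance guarantee lies in the a priori bounds on $\Delta\rho_i$ in Theorem 1.

## V. MODEL-FREE COMPATIBLE PERFORMANCE CONTROLLER DESIGN

### A. Main Design

**1. Tracking law and contradiction detection.** Let $(\tilde q_v,\tilde q_0)$ be the continuous unit quaternion of $R_g^{\mathrm T}R$ that equals $(0,1)$ at $t_k'$. Define

$$\begin{aligned}z&=\omega-\omega_g+\kappa\tilde q_v,&\kappa&=8(\lambda+\Omega),\\ \psi(t)&=\tfrac18\gamma_k\Omega\,\mathrm e^{-\lambda(t-t_0)},&\gamma_k&=\min\{\mu_k,\ \eta,\ g(\omega(t_k'))\}.\end{aligned}\tag{13}$$

For $t\ge t_k'$, apply

$$\tau_i=-U\operatorname{sat}\Big(\frac{z_i}{\mu_k\psi}\Big),\qquad i=1,2,3.\tag{14}$$

Note that $z(t_k')=0$. A contradiction is detected at the first time $t_{k+1}$ with $\|z\|_2=\psi$, and stage $k+1$ then starts. If this never happens, $t_{k+1}=\infty$.

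**2. Braking law.** Braking consists of consecutive cycles. For a cycle starting at time $t_c$, put

$$\omega_c=\omega(t_c),\qquad r=\min\{\mu_k,\ g(\omega_c)\},\qquad\ell=r^2/\Omega.$$

First apply the torques $0,Ue_1,Ue_2,Ue_3$, each for time $r\ell$. Let $\hat\alpha_0,\dots,\hat\alpha_3$ be the resulting increments of $\omega$, divided by $r\ell$. Then apply, for time $\ell$, the solution $\hat\tau$ of least Euclidean norm of

$$\min_{\tau\in\mathcal U}\|\omega_c+\ell\hat\alpha(\tau)\|_\infty,\qquad\hat\alpha(\tau)=\hat\alpha_0+\sum_{i=1}^3\frac{\tau_i}U(\hat\alpha_i-\hat\alpha_0).\tag{15}$$

If $\|\omega-\omega_c\|_\infty$ reaches $r\Omega/2$, the cycle is interrupted and a new one starts. The last cycle is truncated at $t_k'$.

### B. Analysis of the Guide and the Two Laws

Let $\tau_g=J\dot\omega_g-f(t,\omega_g)$ be the torque that the guide demands. It is used only in the analysis.

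**Lemma 2 (guide).** The rate $\omega_g$ is Lipschitz and satisfies $g(\omega_g)\ge\gamma_k/2$. In G4, $\|\tau_g\|_\infty\le u_r(t)$. If $\|\omega(t_k')\|_\infty\le1/h_k$, which always holds in a fast stage, then almost everywhere in all phases

$$\|\tau_g\|_\infty\le u_r(t)+7\bar J\Omega/h_k.$$

**Lemma 3 (tracking).** (a) From $t_k'$ to $t_{k+1}$,

$$\|\tilde q_v\|_2\le2\psi/\kappa,\quad\|\omega-\omega_g\|_2\le3\psi,\quad g(\omega)\ge\gamma_k/8,\quad\theta(R,R_g)\le\mu_k/8.$$

(b) For every $\delta>0$ there is $\mu'>0$ with the following property. Let $\mu_k\le\mu'$ and $t_*\in[t_k',t_{k+1})$. Suppose that $\|\tau_g\|_\infty\le U-\beta-\delta/8$ almost everywhere on $[t_*,t_{k+1})$. Then

$$t_{k+1}=\infty\qquad\text{or}\qquad t_{k+1}\le t_*+\sqrt{\mu_k}\,\bar J\Omega/\delta.$$

If $t_*=t_k'$, the first alternative holds.

**Lemma 4 (braking).** (a) If $U>U_\omega+\beta$ and $g(\omega(t_k))>0$, then braking consists of finitely many cycles and keeps $g(\omega)>0$.

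(b) For every $\delta>0$ there is $\mu''>0$ with the following property. Let $\mu_k\le\mu''$ and $h_k\ge8\bar J\Omega/\delta$. Suppose that $g(\omega(t_k))>0$ and that $\max\{U_\omega,\|d(t)\|_\infty\}\le U-\beta-\delta$ during braking. Then $\|\omega(t_k')\|_\infty\le1/h_k$.

The constants $\mu',\mu''$ depend only on the plant and on $U,\Omega,\lambda,\delta$. These lemmas are proved in Appendices B–D.

## VI. STABILITY ANALYSIS

### A. Main Theorem

**Theorem 1.** Let Assumptions 1–3 hold. Apply the controller of Sections IV and V from any admissible initial data, with any plan of length $T$.

(i) If $U>U_\omega+\beta$, the closed loop has a unique solution on $[t_0,\infty)$, with finitely many switches on bounded intervals. Constraints (4) and (5) hold, and $\|\omega(t)\|_\infty<\Omega$.

(ii) If $U>U^*+\beta$, the torque has finitely many jumps in total. There is a finite time $t_s$ such that, for all $t\ge t_s$,

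$$\Delta\rho_i(t)=0,\qquad\|q_{ev}(t)\|_2\le\varepsilon\,\mathrm e^{-\lambda(t-t_0)},\qquad\|\omega_e(t)\|_2\le\varepsilon\Omega\,\mathrm e^{-\lambda(t-t_0)}.\tag{16}$$

(iii) Suppose that

$$\delta:=U-\beta-\max\Big\{U_\omega,\ \sup_{t\ge0}u_r(t)\Big\}>0,\qquad\text{and put}\quad\chi=\bar J\Omega^2/\delta.\tag{17}$$

There is $\varepsilon_0>0$, depending only on the plant and on $U,\Omega,\lambda,\delta$, such that $\varepsilon\le\varepsilon_0$ implies

$$\Delta\rho_i(t)\le\big[|q^p_{evi}(t)|-\rho_{ni}(t)+(85+13\Omega T)\chi\big]_+\qquad\text{for all }t\ge t_0,\tag{18}$$

$$t_s-t_0\le T+(431+52\Omega T)\frac{\bar J\Omega}{\eta\delta}.\tag{19}$$

The proof is in Appendix A. Inserting the optimal plans of Definition 3, and using $\Omega T^*\le\pi$, gives the following.

**Corollary 1.** Under the conditions of Theorem 1(iii):

(a) A plan attaining $\Delta^*(T)$ gives $\sup_{t,i}\Delta\rho_i(t)\le\Delta^*(T)+(85+13\Omega T)\chi$.

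(b) A plan that clears the nominal envelope by $(85+13\Omega T)\chi$ at all times gives $\Delta\rho_i\equiv0$.

(c) A plan of length $T^*$ gives $t_s-t_0\le T^*+600\,\bar J\Omega/(\eta\delta)$.

**Remark 2.** For a fixed target, a long deadline costs little in the benchmark $\Delta^*(T)$. Let $\rho_{ni}$ decrease to $\rho_{\infty i}$. Let $\Delta^*_\infty$ be the infimum of the envelope excess over *all* rate-limited motions from $R(t_0)$. For $T\ge\pi/\Omega$,

$$\Delta^*(T)\le\Delta^*_\infty+\max_i\big(\rho_{ni}(t_0+T-\pi/\Omega)-\rho_{\infty i}\big).$$

To see this, follow any such motion until $t_0+T-\pi/\Omega$, and then rotate to the target about the eigenaxis. That rotation increases no $|q_{evi}|$.

The next theorem applies to every measurable torque with values in $\mathcal U$, even one computed with full knowledge of the plant.

**Theorem 2 (sharpness).** Let Assumptions 1–3 hold with $b=0$ and $\beta=0$.

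(a) If $U<U_\omega$, there are an initial time and a nonempty open set of admissible initial rates from which every torque violates the rate limit.

(b) If $U<\limsup_{t\to\infty}u_r(t)$, there is $s\in[0,1]$ such that no torque achieves $(q_{ev},\omega_e)\to0$ for a target of rate $s\omega_d$.

(c) Let $J=\bar JI$, $d=0$, $\omega_d=(1-\eta)\Omega\mathbf 1$, $t_0=0$, $R(0)=R_d(0)$ and $\omega(0)=0$. Then $\delta=U$, $T^*=0$ and $\Delta^*(T)=0$. If $\chi\le\eta\le1/4$, every motion satisfying (4) has

$$\|q_{ev}(t^\sharp)\|_\infty\ge\chi/9\qquad\text{at}\qquad t^\sharp=\frac{\bar J\Omega}{4\eta\delta}.$$

The proof is in Appendix E.

Replacing $\omega_d$ by $s\omega_d$ does not increase $U^*$. Hence, for the model of [1], the objective of Section III-C is achieved with $\lambda>0$ when $U>U^*$, and is impossible when $U<U^*$.

With $\rho_{ni}\equiv\chi/18$, part (c) forces a modification of at least $\chi/18$ and a recovery time above $t^\sharp$. So the additive terms of Corollary 1 have optimal order for bounded $\Omega T$. We make no claim about the case $U=U^*$, or about optimality of the growth in $\Omega T$.

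### B. Parameter Selection

The only numerical parameters are $\varepsilon$ and $\lambda$. Parts (i) and (ii) of Theorem 1 hold for every choice allowed in Section IV-B. Part (iii) only asks that $\varepsilon$ be small, because the doubling in (8) finds the unknown time scale $\bar J\Omega/\delta$. If also $\chi\le1/16$, all stages are fast and no test pulse is applied.

With $\lambda=0$, part (ii) gives accuracy $\varepsilon$ with a bounded feedback gain. With $\lambda>0$, the gain in (14) grows with time, while the torque stays in $\mathcal U$. Measurement noise and actuator dynamics are not covered. The constants have not been optimized, and (18) is informative only for small $\chi$.

## VII. EXAMPLES AND ANALYSIS

The examples are analytical, and all have $b=0$ and $\omega_d=0$. The ratio in (6) is at most $\|f\|_\infty$. Hence $U^*$ never exceeds the supremum of $\|f\|_\infty$ over the rate box, which is the torque needed to cancel the drift.

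### A. Principal Axes

For $J=\operatorname{diag}(J_1,J_2,J_3)$, the choices $p=\pm e_i$ attain this bound. Therefore

$$U^*=\sup_{t\ge0}\ \max_{\{i,j,k\}=\{1,2,3\}}\big(|d_i(t)|+|J_j(t)-J_k(t)|\,\Omega^2\big).$$

### B. Comparison with Drift Cancellation

In general, the threshold can be much smaller. Take $\Omega=1$, $d=0$, and the slender body $J=I-\frac{1-a}3\mathbf 1\mathbf 1^{\mathrm T}$ with $0<a<1$. Then

$$f=J^{-1}f=\tfrac{1-a}3(\mathbf 1^{\mathrm T}\omega)\,\omega^\times\mathbf 1,\qquad J^{-1}p=p+\tfrac{1-a}{3a}(\mathbf 1^{\mathrm T}p)\mathbf 1.$$

Cancelling the drift at $\omega=(1,1,-\frac12)$ needs $U\ge\frac34(1-a)$. In contrast, $\limsup_{a\to0}U^*\le\frac13$.

To prove this, take maximizers in (6) that converge to some $(\omega,p)$ as $a\to0$. If $\mathbf 1^{\mathrm T}p\ne0$, the ratio tends to zero. Otherwise, order the coordinates so that $p_1\ge p_2\ge p_3$, which changes $p^{\mathrm T}f$ at most in sign. Then $\omega=(1,u,-1)$, with $up_2=|p_2|$ and $3|p_2|\le p_1-p_3$. In the limit, the numerator has absolute value

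$$\tfrac13\big|u^2(p_1-p_3)-3|p_2|\big|\le\tfrac13(p_1-p_3).$$

The lower limit of the denominator is at least $p_1-p_3>0$, which proves the claim.

### C. Comparison with Continuous Controllers

For $c,d_0>0$, consider the two constant plants

$$J_\pm^{-1}=I+y_\pm y_\pm^{\mathrm T},\qquad y_\pm=(1,\pm2c,0)^{\mathrm T},\qquad d_\pm=(d_0,\pm d_0,0)^{\mathrm T}.$$

Since $\|J_\pm\|_2=1$, our controller succeeds on both whenever $U>d_0+3\Omega^2$.

Now take any controller $\tau=K(t,R,\omega,x)\in\mathcal U$, $\dot x=F(t,R,\omega,x)$, with a fixed initial value $x(0)$. Assume that $K$ and $F$ are continuous up to and including the rate limit. At $\omega=\Omega e_1$, the gyroscopic torque is parallel to $e_3$, and

$$\dot\omega_1=2\big(\tau_1+(1+c)d_0\big)\pm2c\tau_2.$$

The initial torque is the same for both plants. If $U<(1+c)d_0$, this derivative is positive for one of them. By continuity, that plant violates the rate limit from all initial rates close enough to $\Omega e_1$. Such controllers thus need $U\ge(1+c)d_0$, which exceeds $d_0+3\Omega^2$ by an arbitrarily large factor as $c$ grows.

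## VIII. CONCLUSION

Under Assumptions 1–3 and exact state measurement, this paper determines the torque level at which the constrained attitude objective becomes achievable, and reaches every higher level without a model. The ultimate boundedness asserted in [1] is strengthened to exponential convergence with finite-time recovery of the nominal envelope. With a torque margin at all times, a previewed target and a small accuracy parameter, the envelope modification or the recovery time can be brought close to its unlimited-torque optimum. For bounded deadlines, the remaining loss has the best possible order.

## IX. APPENDIX

### A. Proof of Theorem 1

**Part (i).** The torque lies in $\mathcal U$ by construction. Between switches, the closed loop is continuous in time and locally Lipschitz in the state. By Lemmas 3(a) and 4(a), a stage that starts with $g(\omega)>0$ keeps $g(\omega)$ bounded away from zero and contains finitely many switches.

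There are finitely many fast stages, and each slow stage lasts longer than $1/\Omega$. Hence the times $t_k$ do not accumulate, and the solution is unique and global. Constraint (5) follows from (12).

**Part (ii).** Choose $\delta>0$ and $\bar t$ such that $\max\{U_\omega,u_r(t)\}\le U-\beta-\delta$ for $t\ge\bar t$. We claim that stage $k$ never ends if

$$t_k\ge\bar t,\qquad h_k\ge8\bar J\Omega/\delta,\qquad\mu_k\le\min\{\mu',\mu''\}.\tag{20}$$

Indeed, $\|\omega(t_k')\|_\infty\le1/h_k$ holds trivially in a fast stage, and by Lemma 4(b) in a slow one. Lemma 2 then gives $\|\tau_g\|_\infty\le U-\beta-\delta/8$. Lemma 3(b) with $t_*=t_k'$ gives $t_{k+1}=\infty$.

If there were infinitely many stages, (20) would hold for large $k$, a contradiction. So there is a last stage, and the torque is continuous once its guide has started. Let $t_s$ be the time at which this guide enters G4.

For $t\ge t_s$ we have $q_{ev}=\pm\tilde q_v$ and $\|I-R^{\mathrm T}R_d\|_2=2\|q_{ev}\|_2$. Lemma 3(a) gives

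$$\|q_{ev}\|_2\le2\psi/\kappa,\qquad\|\omega_e\|_2\le3\psi+2\sqrt3\,\Omega\|q_{ev}\|_2\le4\psi.$$

Since $\gamma_k\le\varepsilon$, these imply the two error bounds in (16). Since $2\varepsilon\le\rho_{ni}$, they also give $\Delta\rho_i=0$.

**Part (iii).** Take $\delta$ from (17), $\bar t=0$ and $\varepsilon_0=\min\{\chi,\mu',\mu''\}$. Let $K$ be the least index with $\nu_K\ge8\chi$. By (20), no stage after $K$ occurs. Since $\nu_0\le\chi$, we have $\nu_K<16\chi$. Summing over the stages that occur, and using $\varepsilon\le1/16$,

$$\sum\nu_k\le32\chi,\qquad\sum\mu_k\le2\chi,\qquad\sum\sqrt{\mu_k}\le1.\tag{21}$$

*Step 1: distance from the plan in a fast stage.* Let $T_k$ be the time that stage $k$ spends in G1, so that $\sum T_k\le T$. In G1, consider the look-ahead attitude $P=R_g\exp(h\omega_g^\times)$, and put

$$M=\int_0^1\exp(-uh\omega_g^\times)\,du.$$

We have $M\omega_g=\omega_g$ and $\|M-I\|_2\le h\|\omega_g\|_2/2$. By the derivative formula for the matrix exponential and by (9), $P$ has rate

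$$\omega_g+Mh\dot\omega_g=(1-\mu_k)M\omega_p.$$

This differs from $\omega_p$ by at most $(\frac32\nu_k+\sqrt3\mu_k)\Omega$ in the Euclidean norm. Moreover, $\theta(P,R_g)\le\sqrt3\nu_k$. By Lemma 1(a), $\theta(R_g,R_p)$ grows during G1 by at most

$$2\sqrt3\,\nu_k+\big(\tfrac32\nu_k+\sqrt3\mu_k\big)\Omega T_k.$$

In a fast stage, G2–G4 take place after $t_0+T$, where $R_p=R_d$. In G2 we have $\|\omega_g-\omega_d\|_2\le2\sqrt3\,\Omega(1-s)$, so the distance grows by at most $\sqrt3\nu_k$. In G3 the distance equals $\vartheta$ and decreases.

Let $\Theta_k(t)$ be the angle removed in G3 of stage $k$ up to time $t$, and let $\Theta_k$ be its final value. With Lemma 3(a), at every time of a fast stage,

$$\theta(R(t),R_p(t))\le\theta(R(t_k),R_p(t_k))+c_k-\Theta_k(t),\tag{22}$$

where

$$c_k=3\sqrt3\,\nu_k+\tfrac18\mu_k+\big(\tfrac32\nu_k+\sqrt3\mu_k\big)\Omega T_k.$$

Define $c_k$ by the same formula for slow stages, where $T_k=0$. By (21), together with $\nu_k<16\chi$ and $\mu_k\le\chi$,

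$$\sum c_k\le B:=(167+26\Omega T)\chi.$$

*Step 2: the envelope bound.* If $\chi\le1/16$, all stages are fast. Since $R(t_0)=R_p(t_0)$, iterating (22) gives $\theta(R,R_p)\le B$ at all times. If $\chi>1/16$, the same bound holds because $B>\pi$.

Lemma 1(b), applied to $R_d^{\mathrm T}R$ and $R_d^{\mathrm T}R_p$, yields $|q_{evi}|\le|q^p_{evi}|+B/2$. Since $B/2+\varepsilon\le(85+13\Omega T)\chi$, (18) follows from (12).

*Step 3: time spent in G3.* The function $t-t_b-(\vartheta_0-\vartheta(t))/v_k$ is nondecreasing and equals $h_k$ at the scheduled end of G3. Hence stage $k$ spends at most $\Theta_k/v_k+h_k$ in G3, even if it is interrupted.

The fast stages come first and have $v_k=\eta\Omega/2$. Iterating (22) and using $\theta\ge0$ shows that $\sum\Theta_k\le\sum c_k$, where both sums run over the fast stages. In a slow stage, $\nu_k>1$, and therefore

$$\frac{\Theta_k}{v_k}\le\pi\max\Big\{\frac2{\eta\Omega},\frac{\nu_k}\Omega\Big\}\le\frac{2\pi\nu_k}{\eta\Omega}\le\frac{2c_k}{\eta\Omega}.$$

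The total time in G3 is thus at most $2B/(\eta\Omega)+\sum h_k$.

*Step 4: total time.* G1 takes at most $T$ in total. Braking and G2 each take at most $\sum h_k\le32\chi/\Omega$.

In G4, Lemma 2 gives $\|\tau_g\|_\infty\le U-\beta-\delta$. By Lemma 3(b), a stage other than the last spends at most $\sqrt{\mu_k}\,\chi/\Omega$ in G4. By (21), these times add up to at most $\chi/\Omega$. Altogether,

$$t_s-t_0\le T+\frac{97\chi}\Omega+\frac{2B}{\eta\Omega}\le T+(431+52\Omega T)\frac\chi{\eta\Omega},$$

which is (19). ∎

### B. Proof of Lemma 2

The rate $\omega_g$ is Lipschitz in each phase and continuous at the junctions. In G1, it is a convex average of its initial value and of values of $(1-\mu_k)\omega_p$. In G2, it is a convex combination of $\omega_g(t_a)$ and $\omega_d$. So $g(\omega_g)\ge\gamma_k$ in these phases. In G3 and G4, $g(\omega_g)\ge\eta/2$.

For $s\in[0,1]$, put $\tau^{(s)}=sJ\dot\omega_d-f(t,s\omega_d)$, so that $\|\tau^{(s)}\|_\infty\le u_r(t)$. We use (3) in each phase.

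- In G1, $\|\dot\omega_g\|_\infty\le2\Omega/h$ and $\Omega\le1/h$. Hence $\|\tau_g-\tau^{(0)}\|_\infty\le2\bar J\Omega/h+2\bar J\Omega^2\le4\bar J\Omega/h$.
- In G2, $\|\omega_g(t_a)\|_\infty\le1/h$, because either the stage is fast or $t_a=t_k'$. Thus $\|\omega_g-s\omega_d\|_\infty\le1/h$ and $\|\dot\omega_g-s\dot\omega_d\|_\infty\le2\Omega/h$. Hence $\|\tau_g-\tau^{(s)}\|_\infty\le6\bar J\Omega/h$.
- In G3, $\|\omega_g-\omega_d\|_\infty\le1/h$. Also $\dot\omega_g-\dot\omega_d=\ddot\vartheta R_d^{\mathrm T}n-\dot\vartheta\,\omega_d^\times R_d^{\mathrm T}n$ has sup norm at most $v_k/h+2\Omega v_k\le3\Omega/h$. Hence $\|\tau_g-\tau^{(1)}\|_\infty\le7\bar J\Omega/h$.
- In G4, $\tau_g=\tau^{(1)}$. ∎

### C. Proof of Lemma 3

(a) The quaternion kinematics are

$$\dot{\tilde q}_v=\tfrac12\big[\tilde q_0(\omega-\omega_g)+\tilde q_v^\times(\omega+\omega_g)\big].\tag{23}$$

While $\|\tilde q_v\|_2\le2\psi/\kappa\le\mu_k/32$, continuity gives $\tilde q_0>1/2$. Suppose that $\|\tilde q_v\|_2$ reaches $2\psi/\kappa$ for a first time. At that time, $\omega-\omega_g=z-\kappa\tilde q_v$ and $\|z\|_2\le\psi$ give

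$$\frac d{dt}\|\tilde q_v\|_2\le\frac{\tilde q_0}2(\psi-2\psi)<-\frac\psi4\le\frac d{dt}\frac{2\psi}\kappa.$$

This is impossible at a first contact, which proves the first bound.

It follows that $\|\omega-\omega_g\|_2\le3\psi\le\frac38\gamma_k\Omega$. By Lemma 2, $g(\omega)\ge\gamma_k/8$. Finally, $\theta(R,R_g)=2\arcsin\|\tilde q_v\|_2\le\pi\mu_k/32\le\mu_k/8$.

(b) We have $J\dot z=\tau+w$, where

$$w=-\tau_g+b+f(t,\omega)-f(t,\omega_g)+\kappa J\dot{\tilde q}_v.$$

By (23) and part (a), $\|\dot{\tilde q}_v\|_2\le2\psi$. Recall that $\psi\le\mu_k\Omega/8$. By (3), for small $\mu_k$,

$$\|w\|_\infty\le U-\delta/8+(12\Omega+2\kappa)\bar J\psi\le U-\delta/16.$$

Law (14) gives $z_i\tau_i\le-U(|z_i|-\mu_k\psi)$. Therefore

$$z^{\mathrm T}(\tau+w)\le3U\mu_k\psi-\delta\|z\|_2/16.$$

Put $x=z/\psi$ and $V=x^{\mathrm T}Jx$. During the stage, $\|x\|_2\le1$ and $V\le\bar J$. Almost everywhere,

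$$\dot V\le L+2\lambda\bar J+\frac1\psi\Big(6U\mu_k-\frac\delta8\|x\|_2\Big).$$

If $V\ge\underline J/4$, then $\|x\|_2\ge c:=\frac12\sqrt{\underline J/\bar J}$. For small $\mu_k$ we have $(L+2\lambda\bar J)\psi+6U\mu_k\le c\delta/16$. Hence

$$V\ge\underline J/4\quad\Longrightarrow\quad\dot V\le-\frac{c\delta}{16\psi}\le-\frac{c\delta}{2\mu_k\Omega}.$$

So the condition $V\le\underline J/4$ persists once it holds. It implies $\|x\|_2\le1/2$, and then the stage never ends. If $t_*=t_k'$, it holds at once.

Otherwise, unless the stage ends earlier, it is reached within time $2\mu_k\bar J\Omega/(c\delta)$. For $\mu_k\le c^2/4$, this time is at most $\sqrt{\mu_k}\,\bar J\Omega/\delta$. ∎

### D. Proof of Lemma 4

Let $\alpha(t,R,\omega,\tau)=J^{-1}(f+b+\tau)$. On the set (4), this map is uniformly continuous and affine in $\tau$, and $\|\alpha\|_\infty\le A$ for some constant $A$.

*Step 1: the boundary condition extends inward.* Let $\|\omega\|_\infty=s\Omega$ with $0<s\le1$, and let $p\in\mathcal N(\omega)=\mathcal N(\omega/s)$. The gyroscopic torque is quadratic, so

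$$f(t,\omega)=s^2f(t,\omega/s)+(1-s^2)d(t).$$

Define $m(t,s)=U-\beta-s^2U_\omega-(1-s^2)\|d(t)\|_\infty$. By (6),

$$\min_{\tau\in\mathcal U}p^{\mathrm T}\alpha(t,R,\omega,\tau)\le-m(t,s)\,\|J^{-1}p\|_1.\tag{24}$$

Note also that $\|J^{-1}p\|_1\ge1/\bar J$.

*Step 2: one cycle.* The interruption rule ensures $g(\omega)\ge g(\omega_c)/2$ throughout any cycle. A cycle lasts at most $(1+4r)\ell\le2\ell$. For small $r$, the rate thus moves by at most $2A\ell\le r\Omega/4$, and there is no interruption.

Consider such a cycle that is not truncated. Let $o(1)$ denote quantities that tend to zero with $r$, uniformly in time, state and $\tau\in\mathcal U$. Each $\hat\alpha_i$ is an average of $\alpha$ over one pulse. Uniform continuity and the affine dependence on $\tau$ give

$$\hat\alpha(\tau)=\alpha(t_c,R(t_c),\omega_c,\tau)+o(1).$$

Put $\omega^+=\omega_c+\ell\hat\alpha(\hat\tau)$. For small $r$, $\|\omega^+-\omega_c\|_\infty\le r\Omega/4$, so $g(\omega^+)>0$. The pulses change $\omega$ by at most $4Ar\ell$. Hence the cycle ends at $\omega_{\rm end}=\omega^++\ell\,o(1)$.

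If $\omega^+\ne0$, the optimality condition of Section II provides $p\in\mathcal N(\omega^+)$ with

$$\begin{aligned}\|\omega^+\|_\infty&=p^{\mathrm T}\omega_c+\ell\min_{\tau\in\mathcal U}p^{\mathrm T}\hat\alpha(\tau)\\&\le\|\omega_c\|_\infty+\ell\Big[\min_{\tau\in\mathcal U}p^{\mathrm T}\alpha(t_c,R(t_c),\omega^+,\tau)+o(1)\Big].\end{aligned}$$

Combine this with (24). For each $\sigma>0$ there is $r_\sigma>0$ such that all estimates of this step hold for $r\le r_\sigma$, and

$$\omega^+\ne0,\quad m\big(t_c,\|\omega^+\|_\infty/\Omega\big)\ge\sigma\quad\Longrightarrow\quad\|\omega_{\rm end}\|_\infty\le\|\omega_c\|_\infty-\frac{\sigma\ell}{2\bar J}.\tag{25}$$

*Step 3: part (a).* Put $\sigma=(U-\beta-U_\omega)/2$. Since $d$ is bounded, $m(t,s)\ge\sigma$ for all $t$ and all $s$ near $1$. By (25), there is $g_0>0$ such that an untruncated cycle with $g(\omega_c)\le g_0$ increases $g$. Any other cycle at most halves $g$.

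By induction, every cycle starts with $g(\omega_c)\ge\min\{g(\omega(t_k)),\,g_0/2\}$. So $g(\omega)$ and $r$ stay bounded away from zero. Each untruncated cycle lasts at least $\min\{\ell,\ r\Omega/(2A)\}$, so there are finitely many cycles.

*Step 4: part (b).* Now $m(t,s)\ge\delta$ for all $s$. Take $\mu''=r_\delta$. An untruncated cycle with $\|\omega_c\|_\infty\ge\mu_k\Omega/2$ has $\omega^+\ne0$. By (25), it lowers $\|\omega\|_\infty$ by at least $\delta/(4\bar J)$ times its duration.

The untruncated cycles fill at least half of the braking interval, because $2\ell<1/(2\Omega)<h_k/2$. If all of them had $\|\omega_c\|_\infty\ge\mu_k\Omega/2$, the norm would drop by at least $\delta h_k/(8\bar J)\ge\Omega$, which is impossible. So some cycle starts with $\|\omega_c\|_\infty<\mu_k\Omega/2$.

Within a cycle, the rate moves by at most $\mu_k\Omega/4$. By induction with (25), all later cycles start with $\|\omega_c\|_\infty\le\frac34\mu_k\Omega$. Therefore

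$$\|\omega(t_k')\|_\infty\le\mu_k\Omega=\varepsilon^2/h_k\le1/h_k.\qquad∎$$

### E. Proof of Theorem 2

(a) Choose $t_0$, a rate $\omega_b$ with $\|\omega_b\|_\infty=\Omega$, and $p\in\mathcal N(\omega_b)$ for which the ratio in (6) exceeds $U$. Let $\alpha$ and $A$ be as in Appendix D. By continuity, there are $c,\varsigma>0$ such that $p^{\mathrm T}\alpha\ge c$ for all $\tau\in\mathcal U$, whenever

$$t\in[t_0,t_0+\varsigma],\qquad\|\omega-\omega_b\|_\infty\le(A+1)\varsigma.$$

Take an admissible initial rate with $\|\omega(t_0)-\omega_b\|_\infty<\min\{1,c\}\varsigma$. A motion satisfying (4) stays in the above neighborhood until $t_0+\varsigma$. Then

$$\|\omega(t_0+\varsigma)\|_\infty\ge p^{\mathrm T}\omega(t_0)+c\varsigma>\Omega,$$

a contradiction.

(b) The torque $\tau^{(s)}(t)$ of Appendix B is uniformly continuous in $(t,s)$. Passing to a subsequence, we find $s\in[0,1]$, $p\in\{\pm e_1,\pm e_2,\pm e_3\}$, constants $c,\varsigma>0$ and times $\bar t_n\to\infty$ such that

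$$p^{\mathrm T}\tau^{(s)}(t)\ge U+c\qquad\text{on }[\bar t_n,\bar t_n+\varsigma].$$

Suppose that a target of rate $s\omega_d$ is tracked. Then $y=\omega-s\omega_d\to0$, and

$$\frac d{dt}(Jy)=\tau-\tau^{(s)}+\dot Jy+f(t,\omega)-f(t,s\omega_d).$$

The last three terms together tend to zero. For large $n$, $p^{\mathrm T}Jy$ thus decreases by at least $c\varsigma/2$ over $[\bar t_n,\bar t_n+\varsigma]$. This contradicts $y\to0$.

(c) Here $f=0$ and $u_r=0$, so $\delta=U$. The target itself is a plan of length zero, so $T^*=0$ and $\Delta^*(T)=0$.

Under (4), $\|\omega(t)\|_2\le\sqrt3\min\{Ut/\bar J,\ \Omega\}$. Since $\eta\le1/4$, we have $t^\sharp\ge\bar J\Omega/U$, and integration gives

$$\theta\big(R(t^\sharp),R(0)\big)\le\sqrt3\,(\Omega t^\sharp-\chi/2).$$

Since $\Omega t^\sharp=\chi/(4\eta)\le1/4$, the target has turned by less than $\pi$. Hence

$$\theta\big(R_d(t^\sharp),R(0)\big)=\sqrt3\,(1-\eta)\Omega t^\sharp=\sqrt3\,(\Omega t^\sharp-\chi/4).$$

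By the triangle inequality, $\theta(R(t^\sharp),R_d(t^\sharp))\ge\sqrt3\chi/4$. As $\chi\le1/4$,

$$\|q_{ev}(t^\sharp)\|_\infty\ge\frac1{\sqrt3}\sin\frac{\sqrt3\chi}8\ge\frac\chi9.\qquad∎$$
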